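\documentclass[aps,amsmath,amssymb,pre,onecolumn]{revtex4}

\begin{document}
\title{Detrending Moving Average Algorithm: \\ Exact Conversion to DFA from Two Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The centered Detrending Moving Average of even order $m$ (DMA$_m$) and the Detrended Fluctuation Analysis of order $m+1$ (DFA$_{m+1}$) give similar plots. We ask whether the second can be computed from the first, for the expected squared fluctuations of signals with stationary increments of order $m+2$. In the continuous time approximation the answer is negative for every $m$. However, DMA$_m$ together with \emph{any one} higher even order determines all DFA curves of order at least $m+1$ and all DMA curves of order at least $m$. The conversion is linear, bounded, independent of the signal, and uses no larger window. For consecutive even orders we give it explicitly. The general proof rests on a closed form for the scaling amplitude at every order and on the Gelfond--Schneider theorem. For discrete time series, the conversion to DFA$_{m+1}$ has a relative error that vanishes at large scales, uniformly over signals. Two even orders on a finite range of windows fix all the autocovariances entering them if and only if the orders are consecutive.
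\end{abstract}

\maketitle

\section{Introduction}

Records from climatology, physiology and finance often combine slow trends with correlated fluctuations. Two standard tools for separating them are the detrended fluctuation analysis (DFA)~\cite{Peng} and the detrending moving average (DMA)~\cite{Alessio,ACT}. Both fit a polynomial in a window and follow the mean square residual as the window grows. DFA keeps the residuals of the whole window, whereas the centered DMA keeps only the one at its midpoint.

The two methods have been compared numerically~\cite{Xu,Bashan}. Carbone and Kiyono~\cite{CK} calculated the single-frequency responses of the DMA of orders 0, 2 and 4. They found that DMA$_0$ and DMA$_2$ closely resemble DFA$_1$ and DFA$_3$, and concluded that DMA$_m$ and DFA$_{m+1}$ perform comparably. Each fluctuation function has also been expressed through the power spectrum~\cite{Kiyono,KT} or the autocovariance~\cite{HK,Lovsletten,HKK}. These results lead from the signal to each curve separately. To our knowledge, no relation is known that leads from the DMA curves to the DFA curve, or from some DMA orders to the others, without a model of the signal.

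The aim of this work is to find out whether the resemblance observed in~\cite{CK} comes from an exact law. We show that it does, and that the law involves two DMA orders. One order is too few, and in continuous time any two suffice.

Several ideas are borrowed from other settings. Recovering a function from two averages whose transforms have no common zeros goes back to Delsarte's two-radius theorem~\cite{Delsarte}, and Bezout identities are the usual means of doing so~\cite{BY,CW}. Excluding common zeros by transcendence follows the example of Siegel's proof of Bourget's hypothesis on Bessel functions~\cite{Watson}. The failure of a single order is analogous to the spectral ambiguity of the Allan variance found by Greenhall~\cite{Greenhall}.

Section II recalls the two algorithms and states the results. Section III contains the derivations. The Appendixes locate the complex zeros of the scaling amplitude and give the exact calculations for discrete time series.

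\section{Detrending Moving Average algorithm}

Let $y(i)$ be the integrated series. For odd $n$, let $\tilde y_{n,m}(i)$ be the value at $i$ of the least-squares polynomial of degree $m$ on the $n$ points centered at $i$, that is, the Savitzky--Golay smoother~\cite{SG}. The DMA$_m$ curve is the expected value
\begin{equation}
\sigma_m^2(n)=\big\langle [y(i)-\tilde y_{n,m}(i)]^2\big\rangle .
\end{equation}
The DFA$_r$ curve $F_r^2(n)$ is the expected mean square residual of the fit of degree $r$ over a box of $n$ points. In the continuous time approximation of~\cite{CK}, the window is an interval of length $T$ and sums become integrals.

The DMA orders $2k$ and $2k+1$ coincide~\cite{ACT}, so all DMA orders will be even. We fix two of them, $m<m'$, and write
\begin{equation}
a=2p=m+2,\qquad 2p'=m'+2,\qquad \nu_q=\frac{(1/2)_q}{q!},\qquad \kappa=(2a+1)\nu_p^2 ,
\end{equation}
where $(z)_q=z(z+1)\cdots(z+q-1)$.

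\subsection{Signals and frequency responses}

By a \emph{signal} we mean a process $y$ with stationary increments of order $a$, described by a spectral measure $\mu$ on the frequencies $f>0$ with
\begin{equation}
\int \min(1,f^{2a})\,\mu(df)<\infty .
\end{equation}
A filter $\lambda$ of bounded support that annihilates the polynomials of degree less than $a$ then has mean square output $\int|\hat\lambda(f)|^2\mu(df)$. In discrete time, $\mu$ is carried by $0<f\le 1/2$. Neither scaling nor Gaussianity is assumed. The class contains the power laws $f^{-2\alpha-1}df$ throughout the detectable range $0<\alpha<m+2$ of~\cite{CK}.

On the unit window $|t|\le1/2$, a Fourier component has the expansion $e^{2iut}=\sum_k(2k+1)i^kj_k(u)P_k(2t)$. Here $u=\pi fT$, the $j_k$ are spherical Bessel functions and the $P_k$ are Legendre polynomials. The fit removes the first terms. Since $P_{2q}(0)=(-1)^q\nu_q$, we have in continuous time
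\begin{align}
\sigma_m^2(T)&=\int G_m^2(\pi fT)\,\mu(df), & G_m&=1-\sum_{q=0}^{p-1}(4q+1)\nu_q\, j_{2q}, \label{G}\\
F_r^2(T)&=\int \Psi_r(\pi fT)\,\mu(df), & \Psi_r&=1-\sum_{k=0}^{r}(2k+1)j_k^2 . \label{Psi}
\end{align}
Such Bessel forms of least-squares filters are classical~\cite{Wilf,DK}. The responses $G_m^2$ and $\Psi_{m+1}$, and those of higher order, are $O(u^{2a})$ at zero and $1+O(1/u)$ at infinity.

In the time domain we use the generalized covariance~\cite{Matheron}
\begin{equation}
g(t)=\int\Big[\cos 2\pi ft-1-{\bf 1}_{f\le1}\sum_{k=1}^{a-1}\frac{(-1)^k(2\pi ft)^{2k}}{(2k)!}\Big]\mu(df). \label{g}
\end{equation}
It is continuous, and $g(0)=0$. Terms $t^2,t^4,\dots,t^{2a-2}$ in $g$ are invisible to all the filters just described. We call their linear combinations \emph{trivial}.

\subsection{Conversion laws}

Results (i)--(iii) concern continuous time.

\begin{description}
\item[(i) Any two orders give DFA.] For any even $m<m'$ and any $r\ge m+1$, there are finite signed measures $\rho,\rho'$ on $(0,1]$, depending only on the orders, such that for every signal and every $T>0$
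\begin{equation}
F_r^2(T)=\int\sigma_m^2(tT)\,\rho(dt)+\int\sigma_{m'}^2(tT)\,\rho'(dt). \label{conv}
\end{equation}
Every DMA curve of order at least $m$ has a representation of the same form. For consecutive orders one has the explicit formula
\begin{align}
\kappa F_{m+1}^2(T)={}&\sigma_m^2(T)+\frac{a}{a+1}\sigma_{m+2}^2(T)-2a(a+1)\int_0^T\big[\sigma_m^2(t)-\sigma_{m+2}^2(t)\big]\frac{dt}{t}\nonumber\\
&+\frac{2a+1}{(a+1)T}\int_0^T\big[(a+1)^2\sigma_m^2(t)-a^2\sigma_{m+2}^2(t)\big]dt . \label{explicit}
\end{align}

\item[(ii) Any two orders give the covariance.] The curves $\sigma_m^2$ and $\sigma_{m'}^2$ on $(0,T_0]$ determine $g$ on $[0,T_0]$ up to a trivial polynomial. On $(0,\infty)$ they determine $\mu$.

\item[(iii) One order does not.] For every even $m$, there are two signals with the same DMA$_m$ curve at all scales and different DFA$_{m+1}$ curves. Moreover, for every power law with $0<\alpha<m+2$ and every $T_0<\infty$, another signal has the same DMA$_m$ curve on $(0,T_0]$ and a different DFA$_{m+1}$ curve there.
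\end{description}

Results (iv)--(vi) concern discrete time series.

\begin{description}
\item[(iv) Uniform validity at large scales.] Take $r=m+1$ and $T=n$ odd in Eq.~(\ref{conv}), and use the discrete curves with $tn$ rounded down to an odd integer. A curve is set to zero when the window is too short for the fit. The relative error then tends to zero as $n\to\infty$, uniformly over all nonzero signals.

\item[(v) Two straight plots imply a power-law spectrum.] Suppose that $n^{-2\alpha}\sigma_m^2(n)$ and $n^{-2\alpha}\sigma_{m'}^2(n)$ have positive finite limits, where $0<\alpha<m+2$. Then $f^{2\alpha}\mu((f,1/2])$ has a positive finite limit as $f\to0$. For every $m$, there is an $\alpha$ in this range for which the hypothesis on $\sigma_m^2$ alone is insufficient.

\item[(vi) Exact information at finite scales.] Let $\gamma$ be the autocovariance of the $a$th difference of $y$, and let $n\ge m'+1$ be odd. The two DMA curves on windows up to $n$ are linear in $\gamma(0),\dots,\gamma(n-a-1)$, and they leave exactly $(m'-m)/2-1$ parameters free. In particular, for $m'=m+2$, every $F_r^2(k)$ with $k\le n$ and $r\ge m+1$ is an exact linear combination of these DMA values, with coefficients independent of the signal.
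\end{description}

As an illustration, for $m=0$ Eq.~(\ref{explicit}) reads
\begin{equation}
\tfrac54F_1^2=\sigma_0^2+\tfrac23\sigma_2^2-12\int_0^T(\sigma_0^2-\sigma_2^2)\frac{dt}{t}+\frac{5}{3T}\int_0^T(9\sigma_0^2-4\sigma_2^2)\,dt .
\end{equation}
Integrated white noise has $\sigma_0^2=T/12$ and $\sigma_2^2=9T/224$. The formula returns the familiar value $F_1^2=T/15$.

\section{Analytical derivation of the conversion laws}

\subsection{Consecutive orders}\label{consecutive}

Let $D=u\,d/du$. We use the recurrences
\[
uj_{k-1}=(D+k+1)j_k,\qquad uj_{k+1}=(k-D)j_k,\qquad (2k+1)j_k'=kj_{k-1}-(k+1)j_{k+1}.
\]
By the last one and by $(2q+1)\nu_q=(2q+2)\nu_{q+1}$, the derivatives of the sums in Eqs.~(\ref{G}) and (\ref{Psi}) telescope:
\begin{equation}
G_m'=a\nu_pj_{a-1},\qquad G_{m+2}'=(a+1)\nu_pj_{a+1},\qquad \Psi_{m+1}'=2aj_{a-1}j_a . \label{der}
\end{equation}
The third relation can be written as
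\begin{equation}
D\Psi_{m+1}=a(D+2a+2)j_a^2 . \label{dfa}
\end{equation}

Next, $G_m-G_{m+2}=(2a+1)\nu_pj_a=\nu_pu(j_{a-1}+j_{a+1})$, so that
\[
G_m-\nu_puj_{a-1}=G_{m+2}+\nu_puj_{a+1}.
\]
Square both sides. By Eq.~(\ref{der}), the cross terms are derivatives of the two responses:
\[
\Big(1-\frac Da\Big)G_m^2+\nu_p^2u^2j_{a-1}^2=\Big(1+\frac D{a+1}\Big)G_{m+2}^2+\nu_p^2u^2j_{a+1}^2 .
\]
The recurrences give $u^2(j_{a-1}^2-j_{a+1}^2)=(2a+1)(D+1)j_a^2$. We obtain the basic identity
\begin{equation}
(D-a)G_m^2+\frac{a}{a+1}(D+a+1)G_{m+2}^2=a\kappa\,(D+1)j_a^2 . \label{ladder}
\end{equation}
Its exact counterpart for an arbitrary discrete record is derived in Appendix~\ref{record}.

Eliminating $j_a^2$ between Eqs.~(\ref{dfa}) and (\ref{ladder}) yields
\[
\kappa D(D+1)\Psi_{m+1}=(D+2a+2)\Big[(D-a)G_m^2+\frac{a}{a+1}(D+a+1)G_{m+2}^2\Big].
\]
On smooth functions vanishing at zero, $D^{-1}\Phi=\int_0^u\Phi(s)\,ds/s$ and $(D+1)^{-1}\Phi=u^{-1}\int_0^u\Phi(s)\,ds$. Partial fractions then give
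\[
\kappa\Psi_{m+1}=G_m^2+\frac{a\,G_{m+2}^2}{a+1}-2a(a+1)D^{-1}\big[G_m^2-G_{m+2}^2\big]+\frac{2a+1}{a+1}(D+1)^{-1}\big[(a+1)^2G_m^2-a^2G_{m+2}^2\big].
\]
Integration against $\mu$ proves Eq.~(\ref{explicit}). The integrals may be exchanged because $|G_m^2-G_{m+2}^2|\le C\min(u^{2a},1/u)$ and each response is at most $C\min(u^{2a},1)$.

\subsection{Scaling amplitude at arbitrary order}

Let $\Phi$ be a DMA response of order at least $m$, a DFA response of order at least $m+1$, or $j_a^2$. It is the Fourier transform of an even measure on $[-1,1]$ made of a bounded density and possibly an atom at zero. Since $\Phi(0)=0$, there is a bounded lag weight $w$ with
\begin{equation}
\Phi(u)=\int_0^1(\cos2ut-1)\,w(t)\,dt .\label{lag}
\end{equation}
We call $\hat w(z)=\int_0^1t^{2z}w(t)\,dt$ the \emph{amplitude} of $\Phi$. It is analytic for ${\rm Re}\,z>-1/2$. It vanishes at $z=1,\dots,a-1$, because $\Phi=O(u^{2a})$. Hence Eq.~(\ref{g}) gives
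\begin{equation}
\int\Phi(\pi fT)\,\mu(df)=\int_0^1g(tT)\,w(t)\,dt . \label{time}
\end{equation}
Furthermore,
\begin{equation}
M(z):=\int_0^\infty\Phi(u)\,u^{-2z-1}du=\frac{\sqrt\pi\,\Gamma(-z)}{2\,\Gamma(z+1/2)}\,\hat w(z),\qquad 0<{\rm Re}\,z<a . \label{mellin}
\end{equation}
This follows from Fubini's theorem when ${\rm Re}\,z<1$, and then from analytic continuation. Integration by parts shows that $D$ acts on these transforms as multiplication by $2z$.

For DFA$_r$, the weight $w$ is a combination of autocorrelations of polynomials on the unit window. It is therefore a polynomial with $w(1)=0$, and the amplitude is rational and $O(z^{-2})$.

For $\Phi=j_a^2$, the Weber--Schafheitlin integral~\cite{Watson} is
\[
M(z)=\frac{\sqrt\pi\,\Gamma(z+1)\Gamma(a-z)}{4\,\Gamma(z+3/2)\Gamma(z+a+2)},\qquad\text{so that}\qquad \hat w(z)=J(z):=\frac{(-z)_a}{(2z+1)(z+1)_{a+1}} .
\]
By Eq.~(\ref{dfa}), the amplitude of DFA$_{m+1}$ is $a(z+a+1)J(z)/z$. All its zeros are real.

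Denote the amplitude of DMA$_m$ by $V_m$. Equation~(\ref{ladder}) becomes
\begin{equation}
(2z-a)V_m+\frac{a}{a+1}(2z+a+1)V_{m+2}=a\kappa\,\frac{(-z)_a}{(z+1)_{a+1}} . \label{rec}
\end{equation}
We claim that
\begin{equation}
V_m(z)=2A_p(z)\big[B_p(z)-4^{-z}\big], \label{V}
\end{equation}
where
\begin{equation}
A_p=p\nu_p\frac{(1-z)_{p-1}}{(z+1/2)_p},\qquad B_p=\frac12\sum_{q=0}^{p-1}(4q+1)\nu_q\frac{(z+1/2)_q\,(-z)_{2q}}{(1-z)_q\,(z+1)_{2q+1}} . \label{AB}
\end{equation}
For $m=0$ the weight is $w(t)=2(1-t)-4\cdot{\bf 1}_{t<1/2}$, and direct integration gives Eq.~(\ref{V}). For the induction step, observe that
\[
\frac{a}{a+1}(2z+a+1)A_{p+1}=(a-2z)A_p=a\nu_p\frac{(1-z)_p}{(z+1/2)_p}.
\]
With Eq.~(\ref{V}), the left side of Eq.~(\ref{rec}) is thus $2(a-2z)A_p(B_{p+1}-B_p)$, which equals the right side.

In particular, fractional Brownian motion with $\langle y(t)^2\rangle=|t|^{2H}$ has $\sigma_m^2(T)=A_p(H)[4^{-H}-B_p(H)]\,T^{2H}$. This is a closed form, for all centered orders, of the prefactor studied in~\cite{AC,ACT}.

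We also need the behavior at infinity. The numbers $c_q=q\nu_q$ increase strictly from $c_0=0$, and $c_q+c_{q+1}=(4q+1)\nu_q/2$. The $q$th term of $B_p$ is asymptotic to $(-1)^q(c_q+c_{q+1})/z$. The sum telescopes, so
\begin{equation}
A_p(z)\sim B_p(z)\sim(-1)^{p-1}c_p/z\qquad(z\to\infty). \label{inf}
\end{equation}
Consequently $\Delta=B_p-B_{p'}$ is asymptotic to a nonzero multiple of $1/z$.

\subsection{Common zeros of two orders}\label{zeros}

Here we show that \emph{the only common zeros of $V_m$ and $V_{m'}$ in ${\rm Re}\,z\ge0$ are $1,\dots,a-1$, and that these are simple zeros of $V_m$.}

Consider first real $z$. Letting $u\to\infty$ in Eq.~(\ref{lag}) gives $V_m(0)=-1$. For $0<z<a$, the integral in Eq.~(\ref{mellin}) is positive and finite. So $V_m$ has simple zeros at the poles of $\Gamma(-z)$ in this interval, and no others.

For $z\ge a$, let $\lambda$ be the residual filter on the unit window. It is a unit atom at zero minus a polynomial density of degree $m$, so it changes sign at most $m+2=a$ times. It annihilates the polynomials of degree less than $a$, so it is the $a$th derivative of a function $\phi\not\equiv0$ supported in the window. By Rolle's theorem, each of the $a$ integrations removes at least one sign change. Hence $\phi$ has constant sign. Since $a$ is even,
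\[
V_m(z)=\iint|t-s|^{2z}\lambda(dt)\lambda(ds)=(2z-2a+1)_{2a}\iint|t-s|^{2z-2a}\phi(t)\phi(s)\,dt\,ds>0 .
\]

For nonreal $z$ we use the Gelfond--Schneider theorem~\cite{Baker}: if $b\ne0,1$ is algebraic and $\zeta$ is algebraic but not rational, then every value of $b^\zeta$ is transcendental. Suppose that $z$ is a nonreal common zero. The zeros and poles of $A_p$ and $A_{p'}$ are real, so Eq.~(\ref{V}) gives
\[
B_p(z)=4^{-z}=B_{p'}(z).
\]
Thus $z$ is a zero of $\Delta$, a nonzero rational function with rational coefficients. It follows that $z$ is algebraic, and so is $4^{-z}=B_p(z)$. This contradicts the theorem.

\subsection{Arbitrary pairs of orders}

A finite complex measure $\rho$ on $(0,1]$ acts on continuous functions by $g\mapsto\int g(tT)\rho(dt)$. Its amplitude is $\int t^{2z}\rho(dt)$. The amplitude determines the measure, and composing two such operators multiplies their amplitudes.

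We first note a sufficient condition for a function to be an amplitude. Let $X=X_0+4^{-z}X_1$, with $X_0,X_1$ rational and bounded at infinity, and suppose that $X$ has no pole in ${\rm Re}\,z\ge0$. For some $\delta>0$, the function $X-X_0(\infty)-4^{-z}X_1(\infty)$ is analytic and $O(1/|z|)$ in ${\rm Re}\,z\ge-\delta$. By the Paley--Wiener theorem it equals $\int_0^\infty e^{-zs}h(s)\,ds$ with $e^{\delta s}h\in L^2$, and hence $h\in L^1$. Put $t=e^{-s/2}$ and add atoms at $t=1$ and $t=1/2$. This shows that $X$ is the amplitude of a finite measure.

Now let $W=W_0+4^{-z}W_1$, with $W_0=O(z^{-2})$ and $W_1=O(z^{-1})$ rational. Suppose that $W$ is analytic in ${\rm Re}\,z\ge0$ and vanishes at $1,\dots,a-1$. We construct amplitudes $X,Y$ of finite measures such that
\begin{equation}
XV_m+YV_{m'}=W . \label{bezout}
\end{equation}

By Eq.~(\ref{V}), we have $\Delta=V_m/(2A_p)-V_{m'}/(2A_{p'})$ and $4^{-z}=B_p-V_m/(2A_p)$. Therefore Eq.~(\ref{bezout}) has the rational solution
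\[
X^*=\frac{1}{2A_p}\Big[\frac{W_0+W_1B_p}{\Delta}-W_1\Big],\qquad Y^*=-\frac{W_0+W_1B_p}{2A_{p'}\Delta}.
\]
It is bounded at infinity by Eq.~(\ref{inf}), but it may have finitely many poles $z_k$ with ${\rm Re}\,z_k\ge0$.

By Sec.~\ref{zeros}, at least one of $W/V_m$ and $W/V_{m'}$ is analytic at $z_k$. Hence Eq.~(\ref{bezout}) has a solution $X^{(k)},Y^{(k)}$ that is analytic near $z_k$. Define there
\[
\varphi_k=\frac{X^{(k)}-X^*}{V_{m'}}=\frac{Y^*-Y^{(k)}}{V_m}.
\]
Let $\varphi$ be the sum of the principal parts of the $\varphi_k$ at the points $z_k$, and put
\[
X=X^*+\varphi V_{m'},\qquad Y=Y^*-\varphi V_m .
\]
This pair still solves Eq.~(\ref{bezout}). Near $z_k$, both $X=X^{(k)}+(\varphi-\varphi_k)V_{m'}$ and $Y=Y^{(k)}-(\varphi-\varphi_k)V_m$ are analytic. Since $\varphi$ is rational and vanishes at infinity, $X$ and $Y$ satisfy the sufficient condition above.

The hypotheses on $W$ hold for the amplitude of DFA$_r$ with $r\ge m+1$, and for that of any DMA of order at least $m$. Apply the operator identity~(\ref{bezout}) to $g$, use Eq.~(\ref{time}) and take real parts. This proves (i).

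To prove (ii), choose
\[
W=(z+1)^{-a-1}\prod_{k=1}^{a-1}(z-k).
\]
Let $g$ now be the difference of the covariances of two signals whose DMA$_m$ and DMA$_{m'}$ curves agree on $(0,T_0]$. By Eq.~(\ref{bezout}), the operator with amplitude $W$ annihilates $g$ on $(0,T_0]$.

The operator with amplitude $1/(z+1)$ is $Kg(T)=2T^{-2}\int_0^Ttg(t)\,dt$. It gains one derivative, and $(D/2+1)Kg=g$, where now $D=T\,d/dT$. Thus $v=K^{a+1}g$ solves the Euler equation $\prod_{k=1}^{a-1}(D/2-k)v=0$ on $(0,T_0]$. So $v$ is a trivial polynomial there, and so is $g=(D/2+1)^{a+1}v$.

If this holds for all $T_0$, the $a$th differences of the two signals with any step $s$ have the same covariance. That covariance is the cosine transform of the finite measure $(2\sin\pi fs)^{2a}\mu(df)$. Varying $s$ determines $\mu$.

\subsection{Failure of a single order}

Appendix~\ref{complex} shows that every $V_m$ has a zero $z_0=\alpha+i\xi$ with $0<\alpha<a$ and $\xi\ne0$. Consider
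\begin{equation}
\mu_\epsilon(df)=f^{-2\alpha-1}\big[1+\epsilon\cos(2\xi\ln f)\big]df,\qquad |\epsilon|\le1 . \label{mod}
\end{equation}
By Eq.~(\ref{mellin}), the curve with response $\Phi$ is $M(\alpha)(\pi T)^{2\alpha}+\epsilon\,{\rm Re}[M(z_0)(\pi T)^{2z_0}]$. For DMA$_m$ the second term vanishes, so the curve is an exact power law independent of $\epsilon$. For DFA$_{m+1}$ it does not vanish, because the amplitude has only real zeros. This proves the first part of (iii). By Sec.~\ref{zeros}, every higher DMA order also detects the modulation.

For the second part, Appendix~\ref{complex} provides a nonreal zero $z_0$ with ${\rm Re}\,z_0>a+1$. Let $\chi$ be a smooth even function of compact support, equal to one on $[-T_0,T_0]$. The function $\chi(t)\,{\rm Re}\,|t|^{2z_0}$ has $2a+2$ continuous derivatives. It therefore equals $\int_0^\infty h(f)\cos(2\pi ft)\,df$ with $|h(f)|\le C(1+f)^{-2a-2}$.

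For any $0<\alpha<a$ and small $\epsilon\neq0$, the density $f^{-2\alpha-1}+\epsilon h(f)$ is positive. On $(0,T_0]$ the perturbation changes each curve by $\epsilon\,{\rm Re}[\hat w(z_0)T^{2z_0}]$. This vanishes identically for DMA$_m$ but not for DFA$_{m+1}$.

\subsection{Asymptotic behavior for discrete time series}

Let $\Phi_n(f)$ be the discrete response of DMA$_m$, DMA$_{m'}$ or DFA$_{m+1}$. Let $\Phi$ be the corresponding continuous response, and $[T]$ the largest odd integer not exceeding $T$. Then
\begin{equation}
|\Phi_{[T]}(f)-\Phi(\pi fT)|\le\eta(T)\min\{1,(fT)^{2a}\},\qquad 0<f\le1/2, \label{unif}
\end{equation}
where $\eta$ is bounded and tends to zero at infinity.

To see this, let $Q_{k,n}$ be the orthonormal polynomials on the centered window of $n$ points. The rescaled polynomials $\sqrt n\,Q_{k,n}(nt)$ converge coefficientwise to $\sqrt{2k+1}\,P_k(2t)$. As functions of complex $u=\pi fT$, the discrete responses therefore converge to $\Phi$ locally uniformly. They all vanish to order $2a$ at zero, so the convergence persists after division by $u^{2a}$. For large $u$, summation by parts gives $\Phi_n(f)=1+O(1/(nf))$ uniformly in $0<f\le1/2$. Finally, a bounded range of $T$ involves only finitely many $\Phi_n$. This establishes Eq.~(\ref{unif}).

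Put $I(T)=\int\min\{1,(fT)^{2a}\}\mu(df)$, which is nondecreasing. By Eq.~(\ref{unif}), inserting the discrete curves in Eq.~(\ref{conv}) produces an error of at most
\[
I(n)\Big[\eta(n)+\int\eta(tn)\,(|\rho|+|\rho'|)(dt)\Big].
\]
The bracket does not depend on the signal, and it tends to zero by dominated convergence. The response $\Psi_{m+1}=\sum_{k\ge a}(2k+1)j_k^2$ is positive for $u>0$, is of exact order $u^{2a}$ at zero, and tends to one. Together with Eq.~(\ref{unif}), this gives $I(n)\le CF_{m+1}^2(n)$ for large $n$, uniformly over signals. This proves (iv).

For (v) we use a compactness argument like that of Deligiannidis and Utev~\cite{DU} for the variance of partial sums. There is a constant $C_1$ such that $\Phi_n(f)\ge1/2$ for $f\ge C_1/n$. The hypothesis therefore gives $\mu([f,1/2])\le Cf^{-2\alpha}$, and hence $I(T)=O(T^{2\alpha})$. By Eq.~(\ref{unif}), the two continuous curves of $\mu$ have the same asymptotics as the discrete ones, say $bT^{2\alpha}$ and $b'T^{2\alpha}$.

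The rescaled measures $\mu_s(E)=s^{-2\alpha}\mu(E/s)$ obey the same tail bound, so they are vaguely relatively compact on $(0,\infty)$. Since $0<\alpha<a$, very small and very large frequencies contribute uniformly little to their curves at each fixed $T$. Any limit $\mu_\infty$ as $s\to\infty$ therefore has curves exactly $bT^{2\alpha}$ and $b'T^{2\alpha}$.

All rescalings of $\mu_\infty$ have these same two curves, so by (ii) they equal $\mu_\infty$. Hence $\mu_\infty((f,\infty))=C_0f^{-2\alpha}$, with $C_0>0$ fixed by $b$. The limit is unique, which gives $f^{2\alpha}\mu((f,1/2])\to C_0$.

For the last assertion of (v), restrict the measure~(\ref{mod}), with $\epsilon\ne0$, to $f\le1/2$. This changes its continuous curves by $O(1)$. By Eq.~(\ref{unif}), $n^{-2\alpha}\sigma_m^2(n)$ converges to a positive limit, while $f^{2\alpha}\mu_\epsilon((f,1/2])$ oscillates.

Result (vi) is proved in Appendix~\ref{rank}.

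\section{Conclusion}

We have studied the exact relations between the expected DMA and DFA curves of signals with stationary increments of order $m+2$. The following facts have been established.

\begin{itemize}
\item In continuous time, DFA$_{m+1}$ is the explicit transform~(\ref{explicit}) of DMA$_m$ and DMA$_{m+2}$. It is not a function of DMA$_m$ alone.
\item In continuous time, any two even orders $m<m'$, known up to a window $T_0$, determine the covariance up to lag $T_0$ modulo trivial polynomials. On that range they determine every DFA of order at least $m+1$ and every DMA of order at least $m$.
\item In discrete time, the conversion to DFA$_{m+1}$ is asymptotically exact, uniformly over signals. For consecutive even orders an exact conversion exists at every finite scale.
\item Asymptotic power laws in two orders, with a common exponent $0<\alpha<m+2$, imply a power law for the integrated spectrum.
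\end{itemize}

Running several orders is a common precaution against trends~\cite{Bashan}. The results above give a second reason for the practice: a second DMA order carries information on the correlations that the first lacks. In continuous time, a third and higher order adds nothing to the expected curves. It may still reduce the sampling error in a finite record, a question we have not addressed.

\appendix

\section{Complex zeros of the amplitude}\label{complex}

We look for solutions of $4^zB_p(z)=1$. The $q$th term of $B_p$ equals $(-1)^q(c_q+c_{q+1})z^{-1}\Theta_q$, where
\[
\Theta_q=\prod_{j=0}^{q-1}\Big(1+\frac{j+1/2}{z}\Big)\prod_{j=q+1}^{2q-1}\Big(1-\frac jz\Big)\prod_{j=1}^{2q+1}\Big(1+\frac jz\Big)^{-1}.
\]
Each factor has the form $(1\pm l/z)^{\pm1}$ with $0<l\le2p-1$. The numbers $l$ in $\Theta_q$ add up to $4q^2+3q/2+1\le(2q+1)^2$. Their total over $q<p$ is thus less than $4p^3/3$.

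Let $R=12\max(p,2)^3$ and $|z|\ge R$. Then $l/|z|\le1/32$, and each factor differs from one by at most $32l/(31|z|)$. Since $c_q+c_{q+1}\le2c_p$, we obtain
\[
B_p(z)=(-1)^{p-1}\frac{c_p}{z}\,[1+\delta(z)],\qquad |\delta|\le2\sum_{q<p}|\Theta_q-1|\le2\big(e^{32/279}-1\big)<\tfrac14 .
\]

Take any $\xi\ge R+1$ with $(-1)^{p-1}4^{i\xi}=i$. Such values are spaced by $2\pi/\ln4<5$. Put $\zeta=\log_4(\xi/c_p)+i\xi$. Since $1/2\le c_p\le p$, the disk $|z-\zeta|\le1/3$ lies in ${\rm Re}\,z>0$. On this disk we have $|z|\ge R$ and $|z-i\xi|\le\log_4(2\xi)+1/3\le\xi/20$. Moreover,
\[
4^zB_p(z)=\exp\Big[(z-\zeta)\ln4+\log\frac{i\xi}{z}+\log(1+\delta)\Big].
\]
The last two terms of the exponent have total modulus at most $\ln(20/19)+\ln(4/3)<0.34$, whereas $(\ln4)/3>0.46$. By Rouch\'e's theorem, the exponent vanishes in the disk. This gives nonreal zeros of $V_m$ with arbitrarily large real part.

The disk lies in ${\rm Re}\,z<a$ whenever $\xi\le0.6\,c_p16^p$. For $p\ge2$ this bound exceeds $R+6$, so there is a nonreal zero with $0<{\rm Re}\,z<a$. For large $m$, counting the disks gives at least a constant times $\sqrt m\,4^m$ such zeros.

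For $p=1$ the equation is $4^z=2z+2$. On the rectangle $1\le{\rm Re}\,z\le2$, $5\le{\rm Im}\,z\le6$, we have $4<|2z+2|<16$ and $\pi/4<\arg(2z+2)<\pi/2$. Hence $z\mapsto[\log(2z+2)+2\pi i]/\ln4$ maps the rectangle into its interior. A fixed point, which exists by Brouwer's theorem, is the required zero.

\section{Exact calculation of the rank for discrete time series}\label{rank}

Consider the DMA of order $\ell-1\in\{m,m'\}$ on a window of $k=2h+1\ge\ell+2$ points. Shorter windows give zero. Let $E_0,\dots,E_{k-1}$ be the coefficients of the residual filter. Its generating polynomial factors as $(1-s)^a\sum_{i=0}^{L}U_is^i$, with $L=k-1-a$ and $U_i=U_{L-i}$. The DMA value is the linear form
\[
\sum_{i,j}U_iU_j\,\gamma(i-j).
\]
For $L\ge2$, its terms of highest lag are $2U_0^2\gamma(L)+4U_0U_1\gamma(L-1)$, where $U_0=E_0$ and $U_1=E_1+aE_0$.

By the Christoffel--Darboux formula, the filter coefficient at distance $j\ne0$ from the center is a nonzero constant times $Q_{\ell,k}(j)/j$. The hypergeometric form of the discrete Chebyshev polynomials is
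\[
Q_{\ell,k}(h-j)=Q_{\ell,k}(h)\;{}_3F_2(-\ell,\ell+1,-j;\,1,-2h;\,1),\qquad Q_{\ell,k}(h)\ne0 .
\]
Thus $E_0\ne0$, and for $h\ge2$
\[
\frac{E_1}{E_0}=\frac{h}{h-1}\Big[1-\frac{\ell(\ell+1)}{2h}\Big].
\]
This ratio is different for the two orders.

It follows that all the nonzero forms are linearly independent. Indeed, take the largest window present in a vanishing combination. Smaller windows involve only lags up to $L-2$. If one order is present at the largest window, the term in $\gamma(L)$ cannot cancel. If both are present, then $L\ge2$, and the terms in $\gamma(L)$ and $\gamma(L-1)$ cannot both cancel.

For windows up to $n$ there are $(n-m-1)/2+(n-m'-1)/2$ such forms in $n-m-2$ unknowns. The kernel therefore has dimension $(m'-m)/2-1$. All its directions occur among actual signals, because a small perturbation of a white autocovariance at finitely many lags is still an autocovariance.

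Finally, every DFA residual of order $r\ge m+1$ annihilates the polynomials of degree less than $a$. Hence $F_r^2(k)$, for $k\le n$, is a linear form in the same unknowns. This proves (vi).

\section{An identity for individual records}\label{record}

Take arbitrary data, a fixed center, and an even integer $N\ge a+2$. Let $e_\pm$ and $e'_\pm$ be the central residuals of orders $m$ and $m+2$ in the windows of $N\pm1$ points. Let $S(n)$ be the decrease in the residual sum of squares of the centered window of $n$ points when the degree passes from $m+1$ to $m+2$. For a signal, its expectation is $n[F_{m+1}^2(n)-F_{m+2}^2(n)]$. The discrete form of Eq.~(\ref{ladder}) is
\begin{equation}
\frac{(N-a)e_+^2-(N+a)e_-^2}{a}+\frac{(N+a+1)e_+'^{\,2}-(N-a-1)e_-'^{\,2}}{a+1}=\frac{\nu_p^2}{\tau(N)}\big[S(N+1)-S(N-1)\big], \label{point}
\end{equation}
where $\tau(n)=\prod_{k=1}^p[n^2-(2k-1)^2]/[n^2-4k^2]$. No averaging is involved.

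To prove it, recall that the monic discrete Chebyshev polynomials $\pi_k$ on $n$ points have recurrence coefficients $\beta_k=k^2(n^2-k^2)/[4(4k^2-1)]$. Hence $|\pi_a(0)|=\beta_1\beta_3\cdots\beta_{a-1}$ and $\|\pi_a\|^2=n\beta_1\cdots\beta_a$. The central residual of $j^a$ at order $m$ is $\pi_a(0)$, which is proportional to $(n-a+1)(n-a+3)\cdots(n+a-1)$. The leading coefficient of the smoothing kernel of order $a$ is $\pi_a(0)/\|\pi_a\|^2$, which is inversely proportional to $(n-a)(n-a+2)\cdots(n+a)$.

Consider the symmetric filter
\[
\frac{(N+a)e_--(N-a)e_+}{a}-\frac{(N+a+1)e'_+-(N-a-1)e'_-}{a+1}.
\]
By the first proportionality, it annihilates all polynomials of degree at most $a$. By the second, its coefficients on the $N-1$ inner points are the values of a polynomial $q(j)$ of degree at most $a-2$. Applying the filter to $q(j)(N^2/4-j^2)$ gives $q=0$. Applying it to a constant then shows that its two end coefficients vanish. The filter is therefore zero:
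\[
\frac{N-a}{a}\,e_++\frac{N+a+1}{a+1}\,e'_+=\frac{N+a}{a}\,e_-+\frac{N-a-1}{a+1}\,e'_- .
\]
On each side the weights add up to $N(2a+1)/[a(a+1)]$. Use the identity $(b+b')(be^2+b'e'^2)=(be+b'e')^2+bb'(e-e')^2$ on each side and subtract. The left side of Eq.~(\ref{point}) becomes
\[
\frac{(N-a)(N+a+1)(e_+-e'_+)^2-(N+a)(N-a-1)(e_--e'_-)^2}{N(2a+1)} .
\]
In a window of $n$ points, $(e-e')^2=Q_{a,n}(0)^2S(n)=\kappa\,\tau(n)S(n)/n$. Direct multiplication gives $(N\mp a)(N\pm a\pm1)\,\tau(N\pm1)/(N\pm1)=N/\tau(N)$, and Eq.~(\ref{point}) follows.

\end{document}
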